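# Stationary Policies for Stabilizable Discrete Optimal Control Problems in Work Linear in the Horizon, with Lower Bounds for Differential Dynamic Programming and Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** One iteration of differential dynamic programming (DDP) on an $n$-stage problem costs order $n$ operations. This paper asks what the whole computation costs. We treat unconstrained, possibly nonconvex problems whose data have three bounded derivatives, whose nominal stage losses are within a constant of their infima, and whose linearizations are uniformly stabilizable along every sequence of points. We prove that: (i) a policy that is stationary to within $\varepsilon$ at every stage can be found from $O(n\varepsilon^{-3/2})$ single-stage evaluations, with arithmetic linear in $n$ and polynomial in the dimension and in $1/\varepsilon$; (ii) if the dimension may be of order $\varepsilon^{-3/2}\log(n/\varepsilon)$, this count is optimal, and every method that works by complete sweeps, as DDP and Newton's method do, needs order $n^2\varepsilon^{-3/2}$ evaluations.

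We also measure the advantage that DDP draws from using the exact state. We construct two families of scalar problems on which DDP converges quadratically, uniformly in $n$. On the first, every method that tries policies in open loop needs order $n$ trials to do what DDP does in a bounded number of iterations. On the second, every method that sees only the objective function, its gradient, and its Hessian needs exponentially many.

**Key Words.** Optimal control algorithms, differential dynamic programming, Newton's method, evaluation complexity, lower bounds.

## 1. Introduction

The problem studied here is to choose controls $u_k\in\mathbb R^m$ that minimize

$$V(u)=\sum_{k=1}^n L_k(x_k,u_k),\tag{1}$$

where the states $x_k\in\mathbb R^d$ obey

$$x_{k+1}=f_k(x_k,u_k),\qquad 1\le k<n,\qquad x_1=\bar x_1.\tag{2}$$

Write $z_k=(x_k,u_k)$, and call a sequence $z$ a *trajectory* if it satisfies (2). A nominal policy $\bar u$, with trajectory $\bar z$, is given. Our hypotheses involve two known constants, $M\ge1$ and $0<\gamma<1$.

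**(H1)** The functions $L_k$ and $f_k$ are of class $C^3$, their derivatives of orders one, two, and three have norm at most $M$, and $L_k(\bar z_k)-\inf L_k\le M$.

**(H2)** For every sequence of points $z_k$, whether or not it is a trajectory, the Jacobians $A_k=(f_k)_x$ and $B_k=(f_k)_u$ admit matrices $K_k$ with $\|K_k\|\le M$ and

$$\|(A_{j-1}+B_{j-1}K_{j-1})\cdots(A_k+B_kK_k)\|\le M\gamma^{j-k},\qquad k<j\le n.\tag{3}$$

Neither convexity nor open-loop stability is assumed. Given (H1), hypothesis (H2) holds with suitable constants if $\|(f_k)_x\|\le\gamma$, or if $(f_k)_u$ has a uniformly bounded right inverse.

An *evaluation* of stage $k$ at a point returns $L_k$, $f_k$, and their first two derivatives there. A method may be randomized, may remember everything, and computes with exact real numbers. We distinguish three restricted classes.

- A *sweep method* groups its evaluations into sweeps. Each sweep visits all $n$ stages in increasing or decreasing order and makes one or more evaluations at each, at points of its choice. DDP is of this kind. So is any method that evaluates all the stages at each iterate.
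- An *open-loop method* submits a whole policy, called a *trial*, and receives the evaluations of all the stages along its trajectory.
- A *black-box method* submits a policy and receives only $V$, $\nabla V$, and $\nabla^2V$. Newton's method, with any line search or trust region, is of this kind.

Murray and Yakowitz (Ref. 1) proved that the DDP method of Mayne (Ref. 2) converges quadratically. They recommended it on two grounds: an iteration takes work proportional to $n$, and it uses the exact state where Newton's method uses a linearized one. Pantoja (Ref. 3) and Dunn and Bertsekas (Ref. 4) later showed that a Newton step also takes work proportional to $n$. Two questions remain. Can the *total* work be made proportional to $n$? And does the exact state give an advantage that no refinement of Newton's method can recover? We answer both affirmatively. The first answer, however, requires giving up complete sweeps.

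Section 2 fixes the notation and records three facts about DDP. Section 3 describes an algorithm that evaluates stages selectively, and Section 4 proves that its work is linear in $n$ under (H1) and (H2). Section 5 gives the matching lower bound and the quadratic lower bound for sweep methods. Section 6 treats open-loop and black-box methods.

Global convergence of DDP variants is established by Liao and Shoemaker (Ref. 5) and, with constraints, by Xu and Shames (Ref. 6). Roulet et al. (Ref. 7) give global rates for surjective linearizations and strongly convex state costs. Pfrommer et al. (Ref. 8) use stabilizing gains to avoid exponential dependence on the horizon. Temporal decomposition methods (Refs. 9 and 10) split each Newton step into windows, but still process the whole horizon at every iteration. The cubic regularization bound of Nesterov and Polyak (Ref. 11) is proportional to the initial excess cost, which here is of order $n$. Even when the Hessian of $V$ is uniformly Lipschitz, it therefore gives $O(n^2\varepsilon^{-3/2})$ stage evaluations.

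Our algorithm combines several known devices. Relaxing only where the residual is large goes back to Gauss and Southwell; for the dynamics $x_{k+1}=u_k$, that rule alone gives first-order stationarity from $O(n\varepsilon^{-2})$ evaluations. One upper model per summand is kept in Refs. 12 and 13. Relinearizing only the variables that have moved is a device of Ref. 14. The localized energy in Lemma 4.2 is borrowed from the theory of extended gradient systems (Ref. 15).

The work closest to Section 5 is that of Carmon et al. (Ref. 16), whose method of chains with hidden directions we use. What we add is the routing of the chain through the stages. As to Section 6, the sensitivity of single shooting to unstable dynamics is well known, and Beaudin et al. (Ref. 17) find exponential sample requirements for zeroth-order sampling methods. We know of no earlier bound that covers all open-loop methods with exact derivatives.

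## 2. Notation and the DDP Iteration

The letters $C$ and $c$ denote positive constants that depend only on $M$, $\gamma$, and, where it occurs, $\mu$. They never depend on $n$, $d$, or $m$. We write $|\cdot|$ for the Euclidean norm and, for sequences, $\|v\|^2=\sum_k|v_k|^2$. Put $F_k=[A_k,B_k]$, $f_n=0$, and $K_n=0$.

Given a sequence $z$ and multipliers $\lambda_1,\dots,\lambda_n$, with $\lambda_{n+1}=0$, define

$$H_k=L_k+\lambda_{k+1}^Tf_k,\qquad r_k=\nabla H_k(z_k)-(\lambda_k,0).\tag{4}$$

A *variation* at $z$ is a sequence $v_k=(\xi_k,\zeta_k)$ with $\xi_1=0$ and $\xi_{k+1}=F_kv_k$. The second variation is

$$\mathcal S(v)=\sum_k v_k^T\nabla^2H_k(z_k)v_k.$$

The pair $(z,\lambda)$ is *$\varepsilon$-stationary* if $z$ is a trajectory and

$$\max_k|r_k|\le\varepsilon,\qquad \mathcal S(v)\ge-\sqrt\varepsilon\,\|v\|^2\quad\text{for every variation }v.\tag{5}$$

We then also call the policy $\varepsilon$-stationary. As in Ref. 1, the residual is measured in the uniform norm. Lemma 2.3 shows that this norm governs the onset of quadratic convergence, and Example 5.1 shows that an average over the stages would be too weak.

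Multiplying $r_k$ by $[I,K_k^T]$ gives

$$\lambda_k=[I,K_k^T](\nabla L_k-r_k)+(A_k+B_kK_k)^T\lambda_{k+1}.$$

Hence, by (3), for any sequence $z$,

$$\max_k|r_k|\le1\quad\text{implies}\quad\max_k|\lambda_k|\le\Lambda:=M(1+M)^2/(1-\gamma).\tag{6}$$

The DDP backward run along a trajectory starts from $p_{n+1}=0$ and $P_{n+1}=0$. With $R_k=\nabla^2(L_k+p_{k+1}^Tf_k)(z_k)$, it computes

$$\nabla^2Q_k=R_k+F_k^TP_{k+1}F_k,\quad \beta_k=-(Q_k)_{uu}^{-1}(Q_k)_{ux},\quad P_k=(Q_k)_{xx}+(Q_k)_{xu}\beta_k,\tag{7}$$

$$\nabla Q_k=\nabla L_k+F_k^Tp_{k+1},\quad \alpha_k=-(Q_k)_{uu}^{-1}(Q_k)_u,\quad p_k=(Q_k)_x+\beta_k^T(Q_k)_u.\tag{8}$$

The forward run is

$$x_1^+=\bar x_1,\qquad u_k^+=u_k+\alpha_k+\beta_k(x_k^+-x_k),\qquad x_{k+1}^+=f_k(z_k^+).\tag{9}$$

The first two lemmas below are of a standard type (compare Ref. 18). The third is the theorem of Ref. 1, for a positive-definite second variation, with constants free of $n$.

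**Lemma 2.1.** Let $A_k,B_k$ be as in (H2), and let $R_i,\dots,R_n$ be symmetric matrices of norm at most $C$. Suppose that

$$\sum_{k\ge i}v_k^TR_kv_k\ge\mu\|v\|^2,\qquad\mu>0,$$

for every solution of $\xi_{k+1}=F_kv_k$, $k\ge i$, with $\xi_i=0$. Then (7) is well defined for $k\ge i$, with $(Q_k)_{uu}\succeq\mu I$ and $\|P_k\|,\|\beta_k\|\le C$. Moreover, products of $t$ consecutive matrices $A_k+B_k\beta_k$, $k\ge i$, have norm at most $C(1-c)^t$.

**Proof.** Padding with zeros shows that the hypothesis also holds from any stage $k\ge i$. Consider minimizing the quadratic form over the stages $k,\dots,n$, with $\xi_k=\xi$ prescribed. The gains $K_j$ give a solution $v^0$ with $\|v^0\|\le C|\xi|$. Every other solution is $v^0+v^1$, where $v^1$ starts from the zero state, and its value is at least

$$\mu\|v^1\|^2-C|\xi|\,\|v^1\|-C|\xi|^2.$$

So there is a unique minimizer, of norm at most $C|\xi|$, and the minimum is at most $C|\xi|^2$ in absolute value. If $\xi=0$ and the first control $\zeta$ is prescribed, the minimum is at least $\mu|\zeta|^2$.

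By backward induction, these two minima are $\xi^TP_k\xi$ and $\zeta^T(Q_k)_{uu}\zeta$, and the minimizer is generated by the gains $\beta_j$. This proves the bounds. Along a minimizer, $E_j=\sum_{t\ge j}|\xi_t|^2$ satisfies $E_j\le C|\xi_j|^2$. Hence $E_{j+1}\le(1-1/C)E_j$, which gives the decay. □

**Lemma 2.2.** Let $z$ be a sequence with $x_1=\bar x_1$ and $|f_k(z_k)-x_{k+1}|\le\varepsilon$ for $k<n$. Let $|\alpha_k|\le\varepsilon$, and let the gains $\beta_k$ satisfy the conclusions of Lemma 2.1 at $z$. If $\varepsilon\le c$, then (9) gives $\max_k|z_k^+-z_k|\le C\varepsilon$.

**Proof.** The differences $\delta x_k=x_k^+-x_k$ satisfy

$$\delta x_{k+1}=(A_k+B_k\beta_k)\delta x_k+O(\varepsilon+|\delta x_k|^2).$$

Thus $|\delta x_{k+1}|\le C'(\varepsilon+\max_{j\le k}|\delta x_j|^2)$. The bound $|\delta x_k|\le2C'\varepsilon$ follows by induction when $4C'^2\varepsilon\le1$. □

**Lemma 2.3.** Let $z$ be a trajectory with multipliers for which $\max_k|r_k|\le\varepsilon$ and $\mathcal S(v)\ge\mu\|v\|^2$ for all variations, where $\mu>0$. If $\varepsilon\le c$, the DDP iterates $z^{(j)}$ from $z$ converge to a strict local minimizer $z^*$, and

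$$\max_k|z_k^{(j)}-z_k^*|\le C\varepsilon\,2^{-2^j}.$$

Only the derivative bounds of (H1), together with (H2), are needed, and only at points within distance 1 of the $z_k$.

**Proof.** We show by backward induction that $|p_k-\lambda_k|\le C_*\varepsilon$. Suppose this holds for the indices above $k$, and that $MC_*\varepsilon\le\mu/2$. Then $R_j$ is within $\mu/2$ of $\nabla^2H_j$ for $j\ge k$. In view of (6), Lemma 2.1 applies from stage $k$, with constants that do not depend on $C_*$. By (4) and (8),

$$p_j-\lambda_j=[I,\beta_j^T]r_j+(A_j+B_j\beta_j)^T(p_{j+1}-\lambda_{j+1}),\qquad j\ge k.$$

Summing the geometric series determines $C_*$ and completes the induction.

It follows that $(Q_k)_u$ and $\alpha_k$ are $O(\varepsilon)$. By Lemma 2.2, so is $\delta z_k=z_k^+-z_k$. Put $\lambda_k^+=p_k+P_k\delta x_k$. Since $\delta x_{k+1}=F_k\delta z_k+O(\varepsilon^2)$, Taylor's formula gives

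$$\nabla L_k(z_k^+)+Df_k(z_k^+)^T\lambda_{k+1}^+=\nabla Q_k+\nabla^2Q_k\,\delta z_k+O(\varepsilon^2).$$

By (7)–(9), the first two terms on the right add up to exactly $(\lambda_k^+,0)$. Hence the new residuals are at most $C\varepsilon^2$.

Let $v$ be a variation at $z^+$. Define a variation $\tilde v$ at $z$ by $\tilde\zeta_k=\zeta_k+K_k(\tilde\xi_k-\xi_k)$. The difference of the states obeys the stable recursion (3), with forcing $O(\varepsilon|v_k|)$. Young's convolution inequality gives $\|\tilde v-v\|\le C\varepsilon\|v\|$. The matrices $\nabla^2H_k$ change by $O(\varepsilon)$, so the new second variation is at least $(\mu-C\varepsilon)\|v\|^2$.

Now compute all constants with $\mu/2$ in place of $\mu$, and iterate. For small $\varepsilon$, the residual bounds $\varepsilon_{j+1}=C\varepsilon_j^2$ have sum at most $2\varepsilon$, so the coercivity constant stays above $\mu/2$. The iterates converge at the stated rate. The limit has zero residual and a positive-definite second variation, which is then the Hessian form of $V$. □

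## 3. Description of the Selective Algorithm

Let $0<\varepsilon\le1$, and set

$$\rho=2\Lambda,\qquad\sigma=M(1+\rho)/3,\qquad\tau=c_1\varepsilon,\qquad W=\lceil C_1\tau^{-3/2}\rceil.$$

The constants $C_1$ and $c_1\le1$, and a steplength constant $c_0\le1$, are fixed in Section 4.

The algorithm keeps a sequence $z$ with $x_1=\bar x_1$, which need not be a trajectory. For each stage, it also keeps the point $y_k$ at which that stage was last evaluated. Let $\hat L_k$ and $\hat f_k$ be the second-order Taylor polynomials at $y_k$. Define

$$e_k=\hat f_k(z_k)-x_{k+1}\quad(k<n),\qquad e_n=0,\qquad h(e)=\rho\Big(\sqrt{|e|^2+\tau^2}-\tau\Big),$$

$$\Psi=\sum_k\Psi_k,\qquad\Psi_k=\hat L_k(z_k)+h(e_k)+\sigma|z_k-y_k|^3.\tag{10}$$

To *renew* stage $k$ is to evaluate it at $z_k$ and set $y_k=z_k$. Working with $\Psi$ requires no other evaluations.

The *windows* are the nonempty sets $\{jW+1,\dots,(j+2)W\}\cap\{1,\dots,n\}$, $j\ge0$. Any $W$ consecutive stages lie in one window. Let $g_I$ and $\mathcal H_I$ be the gradient and Hessian of $\Psi$ with respect to the free variables of the window $I$. Call $I$ *settled* if $|g_I|\le\tau$ and all eigenvalues of $\mathcal H_I$ exceed $-\sqrt\tau$.

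The matrix $\mathcal H_I$ is block tridiagonal. So this test takes $O(W(d+m)^3)$ operations: add $\sqrt\tau$ to the diagonal, eliminate stage by stage, and inspect the pivots, as in Ref. 1, Corollary 4.2. At the first nonpositive pivot, back substitution gives a unit vector $v$ with $v^T\mathcal H_Iv\le-\sqrt\tau$.

*Step 1.* Evaluate all stages along $\bar z$. Set $z=y=\bar z$, and put every window on a list.

*Step 2.* While the list is not empty, remove any window $I$ from it. If $I$ is not settled, do the following.

- (a) If $|g_I|>\tau$, move $z$ a distance $c_0\tau^2$ along $-g_I$. Otherwise, move it a distance $c_0\tau^{5/2}$ along the vector $v$ above, with its sign chosen so that $g_I^Tv\le0$.
- (b) Renew each stage of $I$ for which $|z_k-y_k|>\sqrt\tau$.
- (c) Put on the list every window that meets or adjoins $I$, including $I$. There are at most five.

*Step 3.* Evaluate all stages at $z$. Set $\lambda_{k+1}=\nabla h(e_k)$ and $\lambda_1=(H_1)_x(z_1)$. Compute gains from (7), with every $R_k$ equal to the identity. Perform the forward run (9) with $\alpha_k=0$, and return $(z^+,\lambda)$.

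## 4. Work Linear in the Horizon

**Overview of the Proof.** The function $\Psi$ can fall by at most $Mn$ in all, and every operation lowers it. A renewal lowers it by order $\tau^{3/2}$ and costs one evaluation, whereas an iteration of a sweep method would pay $n$ evaluations for the same guaranteed decrease. This gives the counts in Lemma 4.1. A weighted form of the argument bounds the evaluations of each individual stage (Lemma 4.2). Finally, Lemma 4.3 shows that the tests on windows imply (5) on the whole horizon. Stabilizability enters only in that last lemma.

For the analysis, add constants to the losses so that $\inf L_k=0$.

**Lemma 4.1.** Step 2 ends after at most $Cn\tau^{-3/2}$ renewals and $Cn\tau^{-11/2}$ moves. At that time, every window is settled and $|z_k-y_k|\le\sqrt\tau$ for all $k$.

**Proof.** Let $\Phi_k\ge0$ be the value that $\Psi_k$ would have just after a renewal at $z_k$. The Taylor errors of $\hat L_k$ and $\hat f_k$ are at most $M|z_k-y_k|^3/6$, and $h$ has Lipschitz constant $\rho$. Therefore,

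$$\Psi_k\ge\Phi_k+(\sigma/2)|z_k-y_k|^3\ge0.\tag{11}$$

So a renewal in Step 2 lowers $\Psi_k$ by at least $\sigma\tau^{3/2}/2$. It leaves the other terms unchanged.

Before each move, $|z_k-y_k|\le\sqrt\tau$ for all $k$, so $|z_k-y_k|\le2$ during the move. In this region, each $\Psi_k$ has gradient at most $C$, and its Hessian has norm at most $C/\tau$ and Lipschitz constant at most $C/\tau^2$. Each variable occurs in at most two terms, so the last two bounds hold for $\Psi$ as well. The two kinds of move therefore lower $\Psi$ by at least

$$(c_0-Cc_0^2)\tau^3\qquad\text{and}\qquad(c_0^2/2-Cc_0^3)\tau^{11/2},$$

respectively. Fix $c_0$ so small that both are at least $\theta:=c_0^2\tau^{11/2}/4$.

Initially, $\Psi_k=L_k(\bar z_k)\le M$. The counts follow from (11). A window that is off the list is settled, since (c) restores it whenever its gradient or Hessian may have changed. □

**Lemma 4.2.** No stage is renewed more than $C\tau^{-10}$ times.

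**Proof.** Fix a stage $j$, and put $E=\sum_k\exp(-a|k-j|)\Psi_k$, with $a=c\theta/W^2$. A move changes at most $2W+1$ consecutive terms $\Psi_k$, each by at most $C$, and lowers their sum by at least $\theta$. If $w$ is the weight of one of these terms, the other weights differ from $w$ by at most $CaWw$. So the change in $E$ is at most $w(-\theta+CaW^2)$, which is negative for small $c$.

Renewals also lower $E$, and a renewal of stage $j$ lowers it by at least $\sigma\tau^{3/2}/2$. Since $E\ge0$, and initially $E\le M(1+2/a)\le C\tau^{-17/2}$, the claim follows. □

**Lemma 4.3.** For suitable $C_1$ and $c_1$, the pair returned in Step 3 is $\varepsilon$-stationary.

**Proof.** The gradient of $\Psi$ with respect to $z_k$ is

$$\nabla\hat L_k(z_k)+D\hat f_k(z_k)^T\lambda_{k+1}-(\lambda_k,0)+3\sigma|z_k-y_k|(z_k-y_k),$$

and it has norm at most $\tau$. For $k=1$, only the control part is meant; the state part of $r_1$ vanishes by the choice of $\lambda_1$. Since $|z_k-y_k|^2\le\tau$, the derivatives of the models are within $M\tau/2$ of the true ones. Thus the residuals of $(z,\lambda)$ are at most $C\tau$.

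Take $c_1$ so small that $C\tau\le1$. By (6), $|\nabla h(e_k)|\le\rho/2$, which forces $|e_k|\le\tau$. Hence $|f_k(z_k)-x_{k+1}|\le C\tau$. Lemmas 2.1 and 2.2 give $|z_k^+-z_k|\le C\tau$, and so the residuals of $(z^+,\lambda)$ are at most $C\tau$.

Next, let $\mathcal H$ be the full Hessian of $\Psi$. For $0\le a<W$, cut the horizon between $k$ and $k+1$ whenever $k\equiv a\pmod W$. Each piece lies in a settled window. So, for every vector $v$ of free variables,

$$v^T\mathcal Hv\ge-\sqrt\tau\,\|v\|^2-(C/\tau)\sum_{k\equiv a}\big(|v_k|^2+|v_{k+1}|^2\big).$$

Average over $a$. If $C_1$ is large enough, the result is $v^T\mathcal Hv\ge-2\sqrt\tau\,\|v\|^2$.

Now let $v$ be a variation at $z^+$. The derivative of $e_k$ in the direction $v$ is

$$\dot e_k=\big[D\hat f_k(z_k)-Df_k(z_k^+)\big]v_k,$$

and its norm is at most $C\tau|v_k|$. Differentiating (10) twice gives

$$v^T\mathcal Hv=\sum_kv_k^T\nabla^2H_k(y_k)v_k+\sum_k\dot e_k^T\nabla^2h(e_k)\dot e_k+O(\sqrt\tau)\|v\|^2,$$

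where the last term comes from the cubic terms. The first sum is within $C\sqrt\tau\,\|v\|^2$ of the second variation $\mathcal S(v)$ at $z^+$. The second sum is at most $C\tau\|v\|^2$, because $\|\nabla^2h\|\le\rho/\tau$. Thus $\mathcal S(v)\ge-C\sqrt\tau\,\|v\|^2$, and (5) holds for small $c_1$. □

The three lemmas yield the main upper bound.

**Theorem 4.1.** Assume (H1) and (H2), and let $0<\varepsilon\le1$. The selective algorithm returns an $\varepsilon$-stationary pair after at most

$$Cn\varepsilon^{-3/2}$$

stage evaluations and $Cn(d+m)^3\varepsilon^{-7}$ arithmetic operations, square roots included. No single stage is evaluated more than $C\varepsilon^{-10}$ times. The constant $C$ depends only on $M$ and $\gamma$.

**Proof.** Steps 1 and 3 evaluate each stage at most three times in all, and every other evaluation is a renewal. Each move gives rise to at most five tests. A test, together with its move, costs $O(W(d+m)^3)$ operations. Now apply Lemmas 4.1–4.3. □

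Call a problem *regular*, with constants $\varepsilon_0,\mu>0$, if every $\varepsilon_0$-stationary pair satisfies $\mathcal S(v)\ge\mu\|v\|^2$ for all variations. This is a uniform version of the nonsingularity assumed in Ref. 1. It permits saddle points and many local minima.

**Corollary 4.1.** For a regular problem satisfying (H1) and (H2), a trajectory that is within $\varepsilon\le1/4$ of a strict local minimizer at every stage can be computed from $O(n\log\log(1/\varepsilon))$ evaluations and $O(n(d+m)^3\log\log(1/\varepsilon))$ operations. The constants depend only on $M$, $\gamma$, $\varepsilon_0$, and $\mu$.

**Proof.** Run the selective algorithm with a fixed tolerance that is below both $\varepsilon_0$ and the threshold of Lemma 2.3. Then run DDP. □

## 5. Lower Bounds for Sweep Methods

In this section, the dynamics are $x_{k+1}=u_k$, so (H2) holds with $K_k=0$ and $\gamma=1/2$. The losses contain a chain of links, each of which is invisible until the preceding one has been resolved. We shall route the chain back and forth between neighboring stages.

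For $y\in\mathbb R^D$, let $\omega(y)=\sqrt{1+|y|^2}$ and $q(y)=y/\omega(y)=\nabla\omega(y)$. Fix a smooth nondecreasing function $\psi$, with $\psi(t)=0$ for $t\le1/4$ and $\psi(t)=1$ for $t\ge1/2$. Given unit vectors $a_1,\dots,a_T$, put $t_0=1$, $t_i=a_i^Tq(y_i)$, and

$$U(y_1,\dots,y_T)=\sum_{i=1}^T\big[\omega(y_i)-4\psi(t_{i-1})(1+t_i)\big].\tag{12}$$

We call $-4\psi(t_{i-1})(1+t_i)$ the $i$th *link*.

**Lemma 5.1.** The function $U$ has the following properties.

(a) If some $t_i<1/2$, then some partial gradient $\nabla_{y_j}U$ has norm at least $1/4$.

(b) There is exactly one critical point, and it is the global minimizer. There are absolute constants $c_2,\mu_0>0$ such that $\max_i|\nabla_{y_i}U|\le c_2$ implies $\nabla^2U\succeq\mu_0I$.

(c) If $t_i<1/4$ for all $i>\ell$, then

$$U-\min U\ge\big(1-(\ell+1)/T\big)\big(U(0)-\min U\big).$$

**Proof.** (a) Take the first $j$ with $t_j<1/2$, and drop that index from the notation. The partial gradient is

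$$g=(1+\nu t)q-\nu a,\qquad\nu=\big[4+4\psi'(t)(1+t_{j+1})\big]/\omega\ge4/\omega,$$

where the term in $\psi'$ is absent if $j=T$. The component of $g$ along $a$ is $t-\nu(1-t^2)$, and its orthogonal part is $(1+\nu t)q_\perp$.

If $t\le-1/2$, or if $|t|<1/2$ and $\nu\ge1$, the first component is at most $-1/4$. In the remaining case, $\omega>4$. Then $|q_\perp|^2>15/16-1/4$ and $1+\nu t>1/2$, so the orthogonal part has norm above $1/4$.

(b) Put $G_a(y)=\omega(y)-4(1+a^Tq(y))$. The $i$th summand of (12) is at least $G_{a_i}(y_i)$. Where all $t_i\ge1/2$, the two agree, together with their derivatives.

The function $G_a$ tends to infinity with $|y|$. By the computation in (a), at a critical point we have $t\ge1/2$, $q_\perp=0$, and $t=4(1-t^2)^{3/2}$. This equation has one root in $(0,1)$. So the only critical point is the minimizer, and it has the form $y=ra$ with $r>0$. The Hessian there has the eigenvalue $\omega^{-3}+12r\omega^{-5}$ along $a$ and the eigenvalue $\omega^{-1}+4r\omega^{-3}$ across it. Both are positive.

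Also, $|\nabla G_a|\to1$ at infinity. By compactness, a small gradient implies a uniformly positive-definite Hessian. Rotational symmetry about $a$ reduces this statement to $D\le3$, so its constants are absolute. Together with (a), this proves (b).

(c) Put $g_0=1-\min G_a$. Each summand with $i\ge\ell+2$ exceeds $\min G_a$ by at least $g_0$, whereas $U(0)-\min U\le Tg_0$. □

**Example 5.1.** Take scalar states and controls, $x_1=1$, and $\bar u=0$. At every stage, let

$$L(x,u)=\omega(u)-4\psi(q(x))(1+q(u)).$$

Then $V=U$, with $T=n$ and $a_i=1$. Suppose that $u_k=0$ for all $k\ge i$. Near the trajectory, the loss at each stage $k>i$ is just $\omega(u)$, so $\alpha_k=\beta_k=0$ there. This remains true with any damping factor and any of the shifts proposed in Ref. 1, Section 6. Thus DDP activates at most one new control per iteration, and it needs at least $n$ iterations to approach the only stationary policy. Note also that the nominal policy has a root-mean-square gradient of order $n^{-1/2}$, although its excess cost is of order $n$.

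To treat all methods, we hide the directions $a_i$. Let $w_1,\dots,w_{T+1}$ be a *walk* on the stages, with $|w_{i+1}-w_i|=1$, which crosses each edge $\{k,k+1\}$ at most $b$ times. Let each control consist of $b$ blocks in $\mathbb R^D$. Assign to step $i$ of the walk its own block $y_i$ of the control $u_k$, where $k=\min(w_i,w_{i+1})$.

Define $L_k$ as the sum of $\omega$ over all blocks of $u_k$, plus the links $i$ with $w_i=k$. Such a link involves only blocks of $x_k=u_{k-1}$ and of $u_k$, so this is a legitimate stage loss. Take $x_1=0$ and $\bar u=0$. Then $V$ equals $U$ plus one term $\omega$ for each unassigned block. Choose the $a_i$ independently and uniformly on the unit sphere.

**Lemma 5.2.** Let a method make at most $N$ evaluations and return a policy. Let $\ell\le T$ be the largest integer such that $w_1,\dots,w_\ell$ is a subsequence of the sequence of stages evaluated. With probability at least $1-(N+1)T\exp(-D/32)$, the returned policy has $t_i<1/4$ for all $i>\ell$.

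**Proof.** Run the method, for at most $N$ evaluations, against a substitute oracle. This oracle keeps a counter $\ell$, initially zero. When stage $w_{\ell+1}$ is requested and $\ell<T$, it raises the counter by one. It answers each request with the links beyond the updated counter deleted. The final counter is the integer in the statement.

The answers involve only $a_1,\dots,a_\ell$. So, given the history before a request, the remaining vectors are still independent and uniform. The spherical cap $\{a:a^Tv\ge t\}$, for $|v|=1$ and $0\le t<1$, has measure at most $\exp(-Dt^2/2)$ (Ref. 19, Lemma 2.2), and $|q|<1$. Hence, with the stated probability, every request and the output have $t_i<1/4$ in each block that they specify whose index exceeds the counter at that time.

On this event, consider a deleted link $i$ at the requested stage. Its index is at least $\ell+2$, where $\ell$ is the counter before the request. So $t_{i-1}<1/4$, and the link vanishes near the requested point. All the answers are therefore correct, and the true run coincides with the substitute run. □

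**Theorem 5.1.** There are absolute constants $M_0,c,C$ with the following property. For $n\ge2$ and $0<\varepsilon\le1/9$, there is a random problem, of dimension

$$d=m\le C\varepsilon^{-3/2}\log(n/\varepsilon),$$

which satisfies (H1) and (H2) with $M=M_0$ and $\gamma=1/2$, and which has exactly one stationary policy. Consider either

(i) any method making at most $cn\varepsilon^{-3/2}$ evaluations, or

(ii) any sweep method making at most $cn^2\varepsilon^{-3/2}$ evaluations.

With probability at least $3/4$, the returned policy is not $\varepsilon$-stationary, and its excess cost $V-\min V$ is at least half that of the nominal policy. For $\varepsilon=1/9$, the problem is regular with absolute constants, and $d=O(\log n)$.

**Proof.** Put $s=3\sqrt\varepsilon$ and $b=2\lceil s^{-3}\rceil+1$. Let the walk cross the edge $\{1,2\}$ exactly $b$ times, then the edge $\{2,3\}$ exactly $b$ times, and so on. Thus $T=b(n-1)\ge\max(3,ns^{-3})$. Take

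$$D=\lceil32\log(4(nT+1)T)\rceil,$$

and replace each $L_k(z)$ by $s^3L_k(z/s)$.

We first verify (H1). Every derivative of $\omega$ of positive order is bounded independently of $D$, as one sees by restricting $\omega$ to a plane through the origin. The same therefore holds for the links. A stage loss has $O(b)$ terms, each term involves at most two blocks, and each block occurs in at most three terms. Before scaling, its first derivative is thus $O(\sqrt b)$, its second and third derivatives are $O(1)$, and $L_k(0)-\inf L_k=O(b)$. Scaling multiplies these four quantities by $s^2$, $s$, $1$, and $s^3$, respectively. All four are then bounded.

In case (i), choose $c$ so that there are at most $T/6$ evaluations. Then $\ell\le T/6$.

In case (ii), choose $c$ so that there are at most $nT/18$ evaluations, and hence at most $T/18$ sweeps. No four consecutive entries of the walk are monotone. So a sweep raises $\ell$ by at most three, and again $\ell\le T/6$.

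In both cases, $\ell+1\le T/2$. By Lemmas 5.2 and 5.1, with probability at least $3/4$, half the excess cost remains and

$$\max_k|\partial V/\partial u_k|\ge s^2/4>2\varepsilon.$$

For the present dynamics, $\partial V/\partial u_k$ is the control part of $r_k$ plus, if $k<n$, the state part of $r_{k+1}$, whatever the multipliers. So the policy is not $\varepsilon$-stationary.

Uniqueness of the stationary policy follows from Lemma 5.1(b). When $s=1$, so does regularity. Indeed, small residuals imply small partial gradients, the second variation is the Hessian form of $V$, and $\|v\|^2\le2\|\zeta\|^2$. On an unassigned block, a small gradient of $\omega$ implies a Hessian close to the identity. □

Both bounds are attained: the first by Theorem 4.1, and the second by replacing each renewal with a complete sweep.

One might hope to reach linear work with some other fixed pattern of visits, such as sliding or nested windows. The same construction rules this out.

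**Corollary 5.1.** Suppose that a method chooses the sequence of stages to be evaluated independently of the answers, although it may choose the points adaptively. On regular problems of dimension $O(\log n)$ that satisfy (H1) and (H2) with absolute constants, it needs at least $cn\log n$ evaluations in the worst case to find a $1/9$-stationary policy with probability above $1/2$.

**Proof.** Let $n'=4^J$ be the largest power of 4 not exceeding $n-1$. For $0\le j\le J$, divide the first $n'$ edges into consecutive groups of $4^j$. The walk of *scale* $j$ traverses each group forward, backward, and forward again before going on. Use the construction above, with $b=3$, $s=1$, $T=3n'$, and a uniformly random scale.

Fix the method's sequence of stages. Call a scale *served* if the entries $w_1,\dots,w_T$ of its walk form a subsequence. For a served scale $j$ and $2\le k\le n'+1$, let $\pi_j(k)$ be the position matched to the entry from which the walk steps from $k$ to $k-1$. As a function of $k$, $\pi_j$ decreases within each group and increases from one group to the next.

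Let $i<j$ be served scales. The stages in one group of scale $j$ at which $\pi_i(k)=\pi_j(k)$ must all lie in one group of scale $i$. So the two scales share at most $4^{i-j}n'$ positions. Each served scale therefore uses at least $2n'/3$ positions that no smaller scale uses.

It follows that a sequence of length at most $n'(J+1)/6$ serves at most a quarter of the scales. On any other scale, $\ell<T$, and by Lemmas 5.1 and 5.2 the method succeeds with probability at most $1/4$. □

## 6. DDP, Newton's Method, and the Exact State

Section 5 concerns a distant starting point, and it applies to DDP and Newton's method alike. We now start inside the region of quadratic convergence of DDP. Let states and controls be scalar, with

$$x_{k+1}=2x_k+u_k+\phi_k(x_k),\qquad x_1=0,\qquad\bar u=0.\tag{13}$$

Fix a smooth function $\chi$ that equals 1 on $[-1/2,1/2]$ and has support inside $(-1,1)$. Put

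$$\phi_k(x)=\eta\sum_{j\ge0}16^{-j}\sum_{i\in\mathbb Z,\ i\ne0}\theta_{kji}\,\chi(2^jx-i),\tag{14}$$

where the $\theta_{kji}$ are independent and uniform on $[-1,1]$. Then $\phi_k\in C^3$, and $\phi_k$ and its first three derivatives are $O(\eta)$. The number $\eta$ will be a small absolute constant; in particular, $|\phi_k'|\le1/2$. Since $\phi_k(0)=0$, the nominal trajectory is zero.

We use two sets of losses. The first is strongly convex and quadratic:

$$L_k=\tfrac12(x-1)^2+\tfrac12(x+u)^2.\tag{15}$$

The second depends on the state only at the last stage:

$$L_k=\tfrac12(u+1)^2\quad(k<n),\qquad L_n=\tfrac12(u+1)^2+n\,\Gamma\big((x-1)/\sqrt n\big).\tag{16}$$

Here, $\Gamma\ge0$ is smooth, with $\Gamma(t)=t^2/2$ for $|t|\le1$ and $\Gamma(t)=1$ for $|t|\ge2$. The nominal costs are $n/2$ and $(n+1)/2$, respectively. For these losses, we need the derivative bounds only near the nominal trajectory.

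**Lemma 6.1.** There are absolute constants $\eta,n_0,C$ such that the following holds for $n\ge n_0$, for every realization of (14), and for either set of losses. The $j$th DDP iterate from $\bar u$ is within $C2^{-2^j}$, at every stage, of a local minimizer of cost at most $n/100$. In particular, a bounded number of iterations gives $V\le n/50$.

**Proof.** Take $\lambda=0$. For (15), the second variation is at least $\|v\|^2/3$. For (16), it equals $\|\zeta\|^2+\xi_n^2$. Since $|\xi_k|\le(2/3)(|\xi_{k+1}|+|\zeta_k|)$, we have $\|\xi\|\le3|\xi_n|+2\|\zeta\|$. So both forms are coercive with an absolute constant. Hypothesis (H2) holds with $K_k=-A_k$.

For a small $s>0$, replace $L_k(z)$ by $s^2L_k(z/s)$ and $f_k(z)$ by $sf_k(z/s)$. This merely rescales the DDP iterates. If $\eta\le s^2$ and $n$ is large, the new data have absolutely bounded derivatives within distance 1 of zero, and the nominal residuals are at most $2s$. Lemma 2.3 applies for a small absolute $s$ and gives the convergence. In the original variables, the limit is bounded at each stage by an absolute constant $R_0\ge1$, independent of $\eta$.

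Regard $V$ as a function of $x_2,\dots,x_n,u_n$, on the cube $[-R_0,R_0]^n$. For $\eta=0$, it is a uniformly strongly convex quadratic. Its Hessian is tridiagonal, and the entries change by $O(\eta)$ when the $\phi_k$ are included. So, for small $\eta$, the function is convex on the cube, and the DDP limit minimizes it there. The point $x_2=\dots=x_n=1$, $u_n=-1$ has cost at most $2+C\eta^2n\le n/100$. Finally, the cost of an iterate differs from that of the limit by at most $Cn2^{-2^j}$. □

Say that a point $x$ *exposes* the coefficients $\theta_{kji}$ of stage $k$ for which $|2^jx-i|<1$. These coefficients determine the evaluation of that stage at $x$. The next lemma says that a trial which explores new ground soon loses control of the state.

**Lemma 6.2.** Fix a policy and finite sets $S_k\ni0$. Condition on the coefficients exposed by the points of each $S_k$. Fix $k<l\le n$, and condition also on $\phi_1,\dots,\phi_{k-1}$. If $\operatorname{dist}(x_k,S_k)>2^{1-j}$, then, for every interval $I$,

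$$\Pr(x_l\in I)\le|I|\,16^j(2/3)^{l-k-1}/(2\eta).$$

**Proof.** Choose $i$ with $|2^jx_k-i|\le1/2$. No point $x\in S_k$ has $|2^jx-i|<1$. So $i\ne0$, and $\theta_{kji}$ is not exposed. Given all the other coefficients, $x_{k+1}$ is uniform on an interval of length $2\eta16^{-j}$. With the policy fixed, the map from $x_{k+1}$ to $x_l$ has slope at least $(3/2)^{l-k-1}$. □

**Theorem 6.1.** Consider the random dynamics (13) and (14), with $\eta$ as in Lemma 6.1 and $n$ sufficiently large.

(i) For the losses (15), every open-loop method that makes at most $R$ trials returns a policy $u$ with

$$\mathbb E\,V(u)\ge V(\bar u)-C(R+1),$$

where $C$ is absolute.

(ii) For the losses (16), every black-box method that submits at most $2^{n/100}$ policies returns a policy with $V(u)\ge n/5$, with probability at least $1-2^{-n/10}$.

**Proof.** In both parts, count the returned policy as one more submission.

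(i) For $k<n$, let $S_k$ consist of zero and the states reached at stage $k$ in earlier trials. Give the method all the exposed coefficients. The next coefficients to be exposed are always determined by those already exposed and by the method's own random choices. So, given the history, the others remain independent and uniform, and Lemma 6.2 applies to each new trial.

Put $D_k=\operatorname{dist}(1,S_k)$, which is initially 1. Let $h_k$ be the decrease in $D_k$ caused by one trial. If $h_k>0$, then $x_k\in(0,2)$, and the triangle inequality gives $h_k\le\operatorname{dist}(x_k,S_k)$.

Let $N_j$ be the number of stages with $h_k>2^{1-j}$. None of these stages precedes the first stage at which $\operatorname{dist}(x_k,S_k)>2^{1-j}$. Apply Lemma 6.2 at that first stage, with $I=(0,2)$. For $j\ge1$, we obtain

$$\mathbb E N_j\le1+\sum_{t\ge0}\min\{1,\ 16^j(2/3)^t/\eta\}\le Cj.$$

Therefore,

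$$\mathbb E\sum_kh_k\le\sum_{j\ge2}2^{2-j}\,\mathbb EN_j\le C.$$

After $R+1$ trials, $\mathbb E\sum_{k<n}(1-D_k)\le C(R+1)$. The last trajectory has $|x_k-1|\ge D_k$. Hence

$$V(u)\ge\tfrac12\sum_{k<n}D_k^2\ge\tfrac12(n-1)-\sum_{k<n}(1-D_k),$$

and (i) follows.

(ii) Put $j=\lfloor n/50\rfloor$, and start with $S_k=\{0\}$. A substitute oracle simulates each submitted policy stage by stage. It stops at the first $k\le n/2$ with $\operatorname{dist}(x_k,S_k)>2^{1-j}$, if there is one. In that case, it answers as though the objective were

$$n+\tfrac12\sum_k(u_k+1)^2.$$

Otherwise, it answers truthfully. In either case, it adds to the sets $S_k$ the states at which it evaluated the dynamics. Its answers depend only on exposed coefficients, so Lemma 6.2 again applies.

The answer to a stopped submission is correct unless $|x_n-1|\le2\sqrt n$. By Lemma 6.2, this exception has probability at most

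$$(2\sqrt n/\eta)\,16^{n/50}(2/3)^{n/2-1}\le2^{-n/5}.$$

So, with probability at least $1-2^{-n/10}$, no exception occurs, and the true run coincides with the substitute run.

On this event, consider the returned policy. If it was stopped, its cost is at least $n$. If it was not, then

$$|x_k|\le(2^{n/100}+1)\,2^{1-j}=o(1),\qquad k\le n/2,$$

because each submission extends $S_k$ by a distance of at most $2^{1-j}$. By (13), $u_k=o(1)$ uniformly for $k\le n/2-1$. The cost is then at least $(1/4-o(1))n\ge n/5$. □

The order in (i) is exact. An open-loop method can reproduce one forward run (9) with $n$ trials, by fixing one more control at each trial. On these problems, then, the use of the exact state during the forward run is worth a factor of order $n$.

## 7. Conclusions

Under (H1) and (H2), with the dimension unrestricted, the worst-case number of stage evaluations needed for $\varepsilon$-stationarity is of exact order $n\varepsilon^{-3/2}$. For sweep methods, it is of exact order $n^2\varepsilon^{-3/2}$. The gap appears already on regular problems of dimension $O(\log n)$ with a single stationary policy. Near a uniformly nondegenerate minimizer, sweeps with feedback suffice. There, on the problems of Section 6, no open-loop method can match DDP, as the comparison in Ref. 1 would lead one to expect.

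The results have limits. Theorem 4.1 concerns local optimality. It requires globally bounded first derivatives, so a quadratic loss must be flattened outside a bounded region, and it requires stabilizability also away from trajectories. The exponents 7 and 10 have not been optimized, and the algorithm has not been tested numerically. Theorem 5.1 is not claimed in fixed dimension, where Example 5.1 covers only DDP and its damped and shifted forms.
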